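\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\nm}{\mathbf{m}}
\newcommand{\tg}{\mathbf{t}}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Speed Ratios for Input-Constrained Spatiotemporal Tubes among Separated Moving Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-constrained spatiotemporal tubes keep an unknown Euler--Lagrange system safe among moving obstacles, but their arrival guarantee assumes that the obstacles eventually stay away from the tube. This paper removes that assumption. The obstacles are uniformly separated balls in $\R^n$, $n\ge2$, of arbitrary number and radii, which move unpredictably at speed at most $v_o$ and eventually leave a fixed neighborhood of the target point free. For every speed limit above $2v_o$, and under an explicit condition on the actuators, a closed-form controller achieves the finite-time reach-avoid-stay task. Its arrival time is bounded independently of the number and radii of the obstacles. The factor $2$ cannot be lowered, even for one fully observed obstacle. If the obstacles keep a distance from the target that is large relative to their radii, the required factor tends to $\lambda_*=\min_{0<\theta\le\pi}\theta/(1-\cos\theta)\approx1.38005$. This limit is also optimal for deterministic controllers with finite sensing range, when infinitely many obstacles are allowed.
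\end{abstract}

\section{Introduction}
A robot that shares its workspace with moving objects must avoid them and still complete its task, often with an uncertain model and limited actuators. Task completion is the harder property to certify. Each evasive maneuver may carry the robot away from its target, and another obstacle may be in place by the time the maneuver ends.

Boundary following is a classical remedy for such deadlocks \cite{Bug}, and hybrid feedback based on it gives global convergence among static ellipsoids in any dimension \cite{Hybrid}. For unpredictably moving obstacles, the closest result known to us is that of Matveev, Hoy and Savkin \cite{MHS}. They prove that a planar velocity-controlled robot drifts in a prescribed direction among moving and deforming convex bodies. For freely moving disks, their criterion needs gaps proportional to the radii, about half the larger radius when the robot is twice as fast as the disks. They also show that, for thin and tightly spaced obstacles, no speed ratio is sufficient by itself.

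Unknown dynamics can be handled by prescribed performance control \cite{PPC}, which has an input-constrained version for Euler--Lagrange (EL) systems \cite{DJ}. The spatiotemporal tube (STT) framework uses such controllers to confine the state to a moving safe set, which can be generated in real time \cite{RT}. Upadhyay, Das and Jagtap \cite{UDJ} combine these ideas to solve the finite-time reach-avoid-stay (FT-RAS) problem under input constraints among separated moving balls. Their Assumption~5, however, requires that after some time no obstacle comes near the tube center. This is a hypothesis on the trajectory being synthesized, and it excludes deadlock and persistent obstruction from the outset.

Thus these guarantees for moving obstacles need either gaps that grow with the obstacles or an end to the obstruction. We show that, for uniformly separated balls in dimension $n\ge2$, a fixed speed advantage replaces both. Our contributions are the following.
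\begin{enumerate}
\item We construct a tube that needs only a neighborhood of the target to be eventually free. If this holds from the start and the center has speed $v_c>2v_o$, a target at distance $D$ is reached within time $32D/(v_c-2v_o)$, whatever the number and radii of the obstacles (Theorem~\ref{thm:tube}).
\item We show that $2$ can be replaced by $\lambda_*\approx1.38005$ if the obstacles stay sufficiently many radii away from the target (Theorem~\ref{thm:tube}).
\item We give offline feasibility conditions under which a bounded closed-form controller keeps an unknown EL system in the tube. The inertia may be coupled, and the speed limit may be arbitrarily close to $v_c$ (Theorem~\ref{thm:main}).
\item We prove that both constants are sharp for deterministic controllers: $2$ with one obstacle and unlimited sensing, and $\lambda_*$ with countably many obstacles and any finite sensing range (Theorem~\ref{thm:lower}).
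\end{enumerate}

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
We write $a\cdot b$ and $\norm{a}$ for the Euclidean inner product and norm, and $\B(a,r)$ for a closed ball. The map $\sat(a)=a/\max(1,\norm a)$ is the projection onto the unit ball, so it is $1$-Lipschitz. Derivatives of Lipschitz functions are understood almost everywhere. Set
\begin{equation}\label{eq:lambda}
\lambda_*=\min_{0<\theta\le\pi}\frac{\theta}{1-\cos\theta}\approx1.38005 .
\end{equation}
The minimizer $\theta_*\approx2.3311$ satisfies $1-\cos\theta_*=\theta_*\sin\theta_*$. Hence $\sin\theta_*=1/\lambda_*$ and $\cos\theta_*<-0.68$.

\subsection{System Definition}
The plant is
\begin{equation}\label{eq:EL}
M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x\in\R^n,\quad n\ge2 .
\end{equation}
The functions $M,V,G$ are unknown and locally Lipschitz, $M$ is symmetric positive definite, and the unknown disturbance $d$ is measurable and bounded. We split the coordinates into blocks so that $M$ is block diagonal, with blocks $M_i$. A single block covers arbitrary coupling, and $n$ blocks correspond to diagonal inertia. The constraints are $\norm{\tau_i}\le\bar\tau_i$ for each block and $\norm{\dot x}\le v_{\max}$. Limits on individual actuators are met by taking $\bar\tau_i$ to be the smallest limit in block $i$.

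\begin{assumption}\label{ass:plant}
There are known constants $\underline m_i>0$ and $H_i\ge0$ such that all eigenvalues of $M_i(x)^{-1}$ are at least $\underline m_i$, and block $i$ of $M^{-1}(d-V-G)$ has norm at most $H_i$ whenever $\norm{\dot x}\le v_{\max}$.
\end{assumption}

\subsection{Problem Formulation}
An \emph{environment} is a finite or countable family of balls $\B(o_j(t),r_j)$, $t\ge0$. Their union is the unsafe set $\U(t)$. We retain the speed and separation hypotheses of \cite{UDJ}.

\begin{assumption}\label{ass:obs}
There are known constants $v_o,r_a>0$ such that every $o_j$ is $v_o$-Lipschitz and distinct balls are always at distance at least $2r_a$.
\end{assumption}

\begin{definition}[FT-RAS task]
Let $\So$ be an initial set disjoint from $\U(0)$, and let $\T$ be a target set, both with nonempty interior. A path with $x(0)\in\So$ \emph{achieves FT-RAS} if $x(t)\notin\U(t)$ for all $t\ge0$ and there is $t_c<\infty$ such that $x(t)\in\T$ for all $t\ge t_c$.
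\end{definition}

\begin{problem}
Find a closed-form feedback that achieves FT-RAS for \eqref{eq:EL} within the constraints, without knowing the velocities or future positions of the obstacles. Determine how large $v_{\max}/v_o$ must be.
\end{problem}

\section{Designing Spatiotemporal Tubes}
\subsection{Preliminaries of STT Design}
Place the origin at an interior point of $\T$. Choose a point $s$ and numbers $r,\delta>0$ with
\begin{equation}\label{eq:geom}
\B(s,r+3\delta)\subseteq\So,\qquad \B(0,r)\subseteq\T,\qquad r+20\delta\le r_a .
\end{equation}
The tube is $\Gamma(t)=\B(c(t),r)$, with $c(0)=s$. Since an obstacle could cover $\T$ forever, some condition at the target is unavoidable.

\begin{assumption}[Clearance factor $K\ge1$]\label{ass:clear}
There is a time $t_1\ge0$, unknown to the controller, such that $\norm{o_j(t)}\ge K(r_j+r_a)$ for all $j$ and all $t\ge t_1$.
\end{assumption}

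For $K=1$ this says only that the obstacles eventually keep a distance $r_a$ from the origin. They may pursue the tube for all time. We treat two regimes for the center speed $v_c$:
\begin{itemize}
\item[(A)] $\lambda=2$, \ $v_c>2v_o$, \ and $K=1$;
\item[(B)] $\lambda=\lambda_*$, \ $v_c=(\lambda_*+\varepsilon)v_o$ with $0<\varepsilon\le2-\lambda_*$, \ and $K=8/\varepsilon$.
\end{itemize}
In both regimes, define
\[
\bar\alpha=\pi-\arcsin\frac1\lambda,\qquad T_r=\frac{2\delta}{v_c-v_o},\qquad \gamma=\frac{v_c-\lambda v_o}{32}.
\]
Thus $\bar\alpha=5\pi/6$ in (A) and $\bar\alpha=\theta_*$ in (B).

\subsection{STT Center Dynamics}
As in \cite{Bug,Hybrid}, the center alternates between moving to the target and following a boundary. Let $d_j=\norm{c-o_j}-r_j$. Three modes are run cyclically, beginning with the first.

\medskip\noindent\textbf{Cruise.} Set $\dot c=-v_c\,c/\norm c$, with $\dot c=0$ at the origin. The mode ends when $d_j=r+2\delta$ for some $j$.

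\medskip\noindent\textbf{Orbit.} Put $R=r_j+r+2\delta$. The center circles a filtered copy $\hat o$ of $o_j$. Initially $\hat o=o_j$, unless $c\ne0$ and $o_j$ lies on the line through $0$ and $c$. In that case, obtain $\hat o$ by rotating $o_j$ about $c$ through the angle $\delta/R$, in a plane that contains this line and is chosen by any fixed rule. Then set
\begin{equation}\label{eq:orbit}
\dot{\hat o}=w:=\frac{v_o}{\delta}(o_j-\hat o),\qquad
\dot c=(w\cdot\nm)\,\nm+\sqrt{v_c^2-(w\cdot\nm)^2}\;\tg .
\end{equation}
Here $\nm$ is the unit vector along $c-\hat o$, and $\tg$ is the unit vector along $-c+(c\cdot\nm)\nm$. Let $\alpha$ be the angle between $\nm$ and $c$. The mode ends, possibly at once, when $\norm{\hat o}\le KR$ or $\alpha\ge\bar\alpha$.

\medskip\noindent\textbf{Retreat.} Freeze $\nm$ at its last value and set $\dot c=v_c\nm$ for a time $T_r$.

\subsection{Bounds on STT Center Dynamics}
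An orbit starts with $\norm{o_j-\hat o}\le\delta$, and this norm decreases whenever it exceeds $\delta$. Also $(\dot c-w)\cdot\nm=0$. Throughout an orbit, therefore,
\begin{equation}\label{eq:inv}
\norm{o_j-\hat o}\le\delta,\qquad\norm w\le v_o,\qquad\norm{c-\hat o}=R,\qquad\norm{\dot c}=v_c .
\end{equation}
Write $D=\norm c$, $y=\norm{\hat o}$ and $\kappa=R/y$, so that $\kappa<1/K$ until the orbit ends. Let $\theta$ be the angle between $\nm$ and $\hat o$. The triangle with vertices $0,\hat o,c$ has angles $\theta-\alpha$, $\pi-\theta$, $\alpha$, opposite to sides $R$, $D$, $y$. Since $y>R$,
\begin{equation}\label{eq:triangle}
D^2=y^2+2yR\cos\theta+R^2,\qquad 0\le\theta-\alpha\le\min(\alpha,\arcsin\kappa).
\end{equation}

The center can lose ground early in an orbit. Part (ii) of the next lemma limits the loss by tying the displacement of the obstacle to the angle gained. Its proof uses the Apollonius circle of pursuit games \cite{Isaacs}, drawn in velocity space.

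\begin{lemma}\label{lem:rates}
Every orbit is well defined and ends in finite time. Until it ends:
\begin{enumerate}
\item[(i)] $R\dot\theta\ge v_c-(1+1/K)v_o>0$.
\item[(ii)] For every $\Lambda\in[1+\kappa,\,v_c/v_o]$,
\begin{equation}\label{eq:key}
f\,\dot y\le(\Lambda-\sin\theta)\,R\dot\theta,\qquad f:=\sqrt{(\Lambda^2-1)\bigl(\Lambda^2-(1+\kappa)^2\bigr)} .
\end{equation}
\item[(iii)] If $\theta\ge\pi/3$, then $\dot D\le-(v_c-\lambda v_o)/\lambda\le-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
An orbit that does not end at once starts with $0<\theta<\pi$, where \eqref{eq:orbit} is smooth in $(c,\hat o)$. Put $e_1=\hat o/y$ and choose the unit vector $e_2\perp e_1$ for which
\[
\nm=\cos\theta\,e_1+\sin\theta\,e_2,\qquad \tg=-\sin\theta\,e_1+\cos\theta\,e_2 .
\]
Let $\tilde w$ be the projection of $w$ onto the span of $e_1,e_2$. Then $\dot c=\tilde w+\sigma\tg$ for a scalar $\sigma$. We have $\sigma>0$ because $\dot c\cdot\tg>|w\cdot\tg|$, and so $\sigma\ge v_c-v_o$. Differentiating $y$ and $\cos\theta=\nm\cdot e_1$ gives
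\begin{equation}\label{eq:polar}
\dot y=\tilde w\cdot e_1,\qquad R\dot\theta=\sigma-\kappa\,\tilde w\cdot e_2 .
\end{equation}

(i) The bound follows from \eqref{eq:polar}. In particular, $\theta$ increases and the maximal interval of the orbit is bounded. By \eqref{eq:inv}, the state has a limit at the end of this interval. If neither exit condition held there, then $y>R$ and $\alpha<\pi$ would force $\theta<\pi$, and the orbit could be continued. So an exit condition holds.

(ii) The inequality $\Lambda\norm{\tilde w}\le v_c=\norm{\tilde w+\sigma\tg}$ becomes, on completing the square, $\norm{(\Lambda^2-1)\tilde w-\sigma\tg}\le\Lambda\sigma$. Thus
\[
(\Lambda^2-1)\tilde w=\sigma\bigl(\tg+\Lambda(\nu_1e_1+\nu_2e_2)\bigr),\qquad \nu_1^2+\nu_2^2\le1 .
\]
Let $b=\Lambda^2-1-\kappa>0$. By \eqref{eq:polar},
\[
\dot y=\frac{\sigma(\Lambda\nu_1-\sin\theta)}{\Lambda^2-1},\qquad
R\dot\theta\ge\frac{\sigma(b-\Lambda\kappa\nu_2)}{\Lambda^2-1}.
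\]
Put $a=\Lambda-\sin\theta>0$. We have $b^2=f^2+\Lambda^2\kappa^2$ and, in $\R^2$, the identity $\Lambda(f,a\kappa)=a(f,\Lambda\kappa)+\sin\theta\,(f,0)$. Hence
\[
\Lambda(f\nu_1+a\kappa\nu_2)\le\Lambda\norm{(f,a\kappa)}\le ab+f\sin\theta .
\]
This is $f(\Lambda\nu_1-\sin\theta)\le a(b-\Lambda\kappa\nu_2)$, which proves \eqref{eq:key}.

(iii) By \eqref{eq:triangle}, $\alpha\ge\pi/6$ in (A). In (B) we have $K>12$, so $\alpha\ge\pi/3-\arcsin(1/12)>\pi-\theta_*$. In both cases $\pi-\bar\alpha\le\alpha\le\bar\alpha$, that is, $\sin\alpha\ge1/\lambda$. Consequently
\[
\dot D=(w\cdot\nm)\cos\alpha-\sqrt{v_c^2-(w\cdot\nm)^2}\,\sin\alpha
\le\frac{\sqrt{\lambda^2v_o^2-v_o^2}-\sqrt{v_c^2-v_o^2}}{\lambda}.
\]
The claim follows because $u\mapsto\sqrt{u^2-v_o^2}$ has slope at least $1$.
\end{proof}

\begin{lemma}\label{lem:gain}
If an orbit lasts a time $T$ and ends with $y>KR$, then its net effect is to decrease $D$ by at least $\gamma T$.
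\end{lemma}

\begin{proof}
Assume $T>0$. Lemma~\ref{lem:rates}(iii) settles the case where the initial angle $\theta_0$ is at least $\pi/3$, so let $\theta_0<\pi/3$. The orbit ends with $\theta\ge\alpha=\bar\alpha$. Mark by the subscript $0$ the values at the start, and by the subscript $1$ the values when $\theta=\bar\alpha$. After the latter instant, Lemma~\ref{lem:rates}(iii) applies. It therefore suffices to show $D_0-D_1\ge\gamma T'$, where $T'$ is the time between the two instants. Rescale space and time by the same factor so that $R=1$. Then
\begin{equation}\label{eq:start}
T'\le\frac{\bar\alpha}{v_c-(1+1/K)v_o},\qquad D_0\ge y_0+\cos\theta_0 .
\end{equation}

\textbf{Case (A).} Take $\Lambda=2$. The coefficient in \eqref{eq:key} is $f(y)=\sqrt{9-6/y-3/y^2}$, which is increasing, concave and at most $3$ on $[1,\infty)$. At $y=1,\,1.1,\,1.5,\,2,\,2.7$ it is at least $0,\,1.03,\,1.91,\,2.29,\,2.52$, respectively. The trapezoidal rule underestimates the integral of a concave function, so
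\begin{equation}\label{eq:trap}
\int_1^{2.7}f(y)\,dy\ge0.0515+0.588+1.05+1.6835=3.373 .
\end{equation}
Let $\zeta=1-\cos\theta_0$. By convexity, $\zeta\le\theta_0/2$ on $[0,\pi/3]$. Integrating \eqref{eq:key} gives
\begin{equation}\label{eq:budget}
\int_{y_0}^{y_1}f(y)\,dy\le\frac{5\pi}3-\frac{\sqrt3}2-1-2\theta_0+\zeta\le3.37-3\zeta .
\end{equation}
Suppose that $D_1>D_0-1/12$. Since $D_0\ge\sqrt3$ by \eqref{eq:triangle}, we have $D_1>1.64$, and hence $\sqrt{D_1^2-1/4}\ge D_1-0.08$. By \eqref{eq:triangle} and \eqref{eq:start},
\[
y_1=\tfrac{\sqrt3}2+\sqrt{D_1^2-\tfrac14}\ge D_1+0.786>y_0+1.7-\zeta .
\]
As $y_0\ge1$ and $f$ increases, the left side of \eqref{eq:budget} is at least $\int_1^{2.7-\zeta}f$. By \eqref{eq:trap} this is at least $3.373-3\zeta$, a contradiction. Therefore
\[
D_0-D_1\ge\frac1{12}\ge\frac{(v_c-2v_o)T'}{10\pi}\ge\gamma T' .
\]

\textbf{Case (B).} Take $\Lambda=\lambda_*+\varepsilon\le2$, and put $k=1/K=\varepsilon/8<0.08$. Then $f\ge Q:=\Lambda^2-(1+k)^2>0$. Let $P=\cos\theta_0-\cos\theta_*\ge1.18$. Definition \eqref{eq:lambda} gives $\theta_*-\theta_0\le\lambda_*P$. Integrating \eqref{eq:key} yields
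\[
Q(y_1-y_0)\le\Lambda(\theta_*-\theta_0)-P\le(\Lambda\lambda_*-1)P ,
\]
where the first inequality is trivial if $y_1<y_0$. Since $y_1\ge1/k\ge2$, \eqref{eq:triangle} gives
\[
D_1\le y_1+\cos\theta_*+\frac1{2(y_1-1)}\le y_1+\cos\theta_*+k .
\]
We also have $2k+k^2\le0.2\Lambda\varepsilon$ and $\Lambda/Q\ge\Lambda/(\Lambda^2-1)\ge2/3$. Together with \eqref{eq:start}, these bounds give
\[
D_0-D_1\ge P\,\frac{\Lambda\varepsilon-2k-k^2}{Q}-k\ge\Bigl(1.18\cdot0.8\cdot\frac23-\frac18\Bigr)\varepsilon\ge\frac\varepsilon2 .
\]
Finally, $T'\le\theta_*/(0.38v_o)<7/v_o$. Hence $D_0-D_1\ge\varepsilon v_oT'/14\ge\gamma T'$.
\end{proof}

\subsection{Theoretical Guarantee of FT-RAS Satisfaction}
\begin{theorem}\label{thm:tube}
Let Assumption~\ref{ass:obs} and \eqref{eq:geom} hold, in regime (A) or (B).
\begin{enumerate}
\item[(i)] The center exists for all $t\ge0$, is $v_c$-Lipschitz, and switches finitely often on bounded intervals. Moreover, $\Gamma(0)\subseteq\So$ and $\Gamma(t)\cap\U(t)=\emptyset$ for all $t\ge0$.
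\item[(ii)] If Assumption~\ref{ass:clear} holds with the $K$ of the regime, then $c(t)=0$ and $\Gamma(t)\subseteq\T$ for all
\begin{equation}\label{eq:time}
t\ge t_c:=\bar t+\frac{32\,(\norm s+v_c\bar t\,)}{v_c-\lambda v_o},
\end{equation}
where $\bar t=0$ if $t_1=0$, and $\bar t=t_1+T_r$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider a cruise that starts with all $d_j\ge r+3\delta$, as the first one does. It lasts at least $\delta/(v_c+v_o)$, and all $d_j\ge r+2\delta$ during it. By separation, at most one obstacle $j$ ends it. During the ensuing orbit, \eqref{eq:inv} gives $r+\delta\le d_j\le r+3\delta$.

The retreat starts with $(c-o_j)\cdot\nm\ge R-\delta$, and this quantity grows at rate at least $v_c-v_o$. So $d_j\ge r+\delta$ during the retreat, and $d_j\ge r+3\delta$ at its end. Since $v_c>1.38v_o$, we have $(v_c+v_o)T_r\le13\delta$. Thus $d_j\le r+16\delta<r_a$ in both modes, and every other obstacle is farther than $r_a$ from $c$. The next cruise therefore starts with all distances at least $r+3\delta$. Induction proves (i).

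(ii) Define $t_0$ according to the mode active just after $t_1$. It is $t_1$ for a cruise, the starting time for an orbit, and the ending time for a retreat. Then $t_0\le\bar t$, and every orbit starting at or after $t_0$ ends no earlier than $t_1$. At the end of such an orbit,
\[
y\ge K(r_j+r_a)-\delta>KR .
\]
Hence Lemma~\ref{lem:gain} applies, and $\cos\alpha\le\cos\bar\alpha<-0.68$.

The following retreat starts at a distance $D\ge r_a-(r+3\delta)\ge17\delta$ from the origin. It has length $L=v_cT_r\le8\delta\le D/2$. At its end,
\[
\norm c^2\le D^2-1.36DL+L^2\le(D-0.43L)^2 ,
\]
so it decreases $\norm c$ by at least $\gamma T_r$. A cruise decreases $\norm c$ at rate $v_c$ until the origin is reached.

Thus, from $t_0$ until a cruise reaches the origin, every mode decreases $\norm c$ by at least $\gamma$ times its duration. Since $\norm{c(t_0)}\le\norm s+v_c\bar t$, the origin is reached by time $t_c$. From then on all $d_j\ge r_a>r+2\delta$, so the cruise never ends.
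\end{proof}

\section{Controller Synthesis}
We follow the two-stage bounded design of \cite{DJ,UDJ}, with radial saturation in each block. Only the Lipschitz constant of $c$ enters the analysis, so the mode switches and the size of $\delta$ do not affect the required input.

\subsection{Control Design}
\textbf{Stage 1:} For a constant $\bar v>0$, the reference velocity is
\begin{equation}\label{eq:vr}
v_r=-\bar v\,\sat\bigl((x-c(t))/r\bigr).
\end{equation}
\textbf{Stage 2:} Let $e_{v,i}$ be block $i$ of $\dot x-v_r$. Choose $p_i\ge q_i>0$ and $\mu_i\ge0$, and apply
\begin{equation}\label{eq:tau}
\tau_i=-\bar\tau_i\,\sat\bigl(e_{v,i}/\rho_i(t)\bigr),\qquad\rho_i(t)=(p_i-q_i)\exp(-\mu_it)+q_i .
\end{equation}

\subsection{Feasibility Condition}
Let $p$ be the vector with entries $p_i$. We require, for every block $i$,
\begin{equation}\label{eq:feas}
v_c+\norm p\le\bar v\le v_{\max}-\norm p,\qquad
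\underline m_i\bar\tau_i>H_i+\mu_i(p_i-q_i)+\frac{2\bar v^2}{r}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:obs}, \eqref{eq:geom} and \eqref{eq:feas} hold, in regime (A) or (B). Suppose $x(0)\in\Gamma(0)$ and $\norm{e_{v,i}(0)}<p_i$ for all $i$. Then the solution of \eqref{eq:EL} under \eqref{eq:vr}--\eqref{eq:tau} exists for all $t\ge0$ and satisfies
\[
x(t)\in\Gamma(t),\qquad x(t)\notin\U(t),\qquad\norm{\dot x(t)}\le v_{\max},\qquad\norm{\tau_i(t)}\le\bar\tau_i .
\]
If Assumption~\ref{ass:clear} holds with the $K$ of the regime, then FT-RAS is achieved with the time $t_c$ in \eqref{eq:time}.
\end{theorem}

\begin{proof}
The input bound is built into \eqref{eq:tau}. The closed loop is locally Lipschitz in $(x,\dot x)$, so it has a unique maximal solution. Let $[0,t_\times)$ be the largest interval on which this solution exists and $\norm{e_{v,i}}<\rho_i$ for all $i$.

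\textbf{Stage 1:} On this interval, $\norm{\dot x}\le\bar v+\norm p\le v_{\max}$. Wherever $\norm{x-c}>r$,
\[
\frac d{dt}\norm{x-c}\le-\bar v+\norm p+v_c\le0 .
\]
Hence $x(t)\in\Gamma(t)$ on $[0,t_\times)$. Since $\sat$ is $1$-Lipschitz, we also have $\norm{\dot v_r}\le(\bar v/r)(\bar v+\norm p+v_c)\le2\bar v^2/r$.

\textbf{Stage 2:} Suppose $t_\times<\infty$. The solution is bounded on $[0,t_\times)$, so it extends past $t_\times$, and $\norm{e_{v,i}(t_\times)}=\rho_i(t_\times)$ for some $i$. Just before $t_\times$, Assumption~\ref{ass:plant} and \eqref{eq:feas} give
\[
\frac d{dt}\bigl(\norm{e_{v,i}}-\rho_i\bigr)\le-\underline m_i\bar\tau_i\frac{\norm{e_{v,i}}}{\rho_i}+H_i+\frac{2\bar v^2}r+\mu_i(p_i-q_i)<0 .
\]
A negative decreasing function cannot tend to zero, so $t_\times=\infty$. Theorem~\ref{thm:tube} gives the remaining claims.
\end{proof}

\begin{remark}
Given any $v_{\max}>v_c$, take $\norm p=(v_{\max}-v_c)/2$, $\bar v=v_c+\norm p$ and $\mu_i=0$. Then \eqref{eq:feas} holds as soon as $\underline m_i\bar\tau_i\ge H_i+2v_{\max}^2/r$. A system starting at rest at $s$ meets the initial conditions. So the EL system itself can operate with any speed limit above $\lambda v_o$, given the corresponding clearance.
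\end{remark}

\section{Sharpness of the Speed Ratios}
In this section, $\So=\B(s,d_S)$ and $\T=\B(0,d_T)$ with $d_S,d_T>0$.

\begin{definition}
A \emph{policy} with speed limit $v_{\max}$ and sensing range $r_s\in(0,\infty]$ assigns a $v_{\max}$-Lipschitz path starting at $s$ to every environment that satisfies Assumption~\ref{ass:obs} and $\So\cap\U(0)=\emptyset$. It must be causal in the following sense. Let $x$ be the path assigned to one environment. If a second environment has the same balls within distance $r_s$ of $x(t)$ for every $t\le T$, then the two assigned paths agree on $[0,T]$.
\end{definition}

This allows any deterministic controller, with unlimited memory and acceleration. The center $c$ is a policy with speed limit $v_c$ and range $r_a$.

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, $K\ge1$ and $v_o,r_a,d_S,d_T>0$. Suppose that either
\begin{enumerate}
\item[(i)] $v_{\max}<(1+1/K)v_o$ and $r_s\le\infty$, or
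\item[(ii)] $v_{\max}<\lambda_*v_o$ and $r_s<\infty$.
\end{enumerate}
If $\norm s$ is large enough, every policy fails FT-RAS in some environment that satisfies Assumptions~\ref{ass:obs} and~\ref{ass:clear} with $t_1=0$. In case (i), one obstacle suffices. In case (ii), countably many obstacles of bounded radii suffice, and for every $T$, finitely many of them prevent a safe arrival by time $T$.
\end{theorem}

\begin{proof}
Case (ii) is proved in Appendix~\ref{app}. For case (i), we use the familiar pursuit strategy of staying on the opponent's radius. Choose $k\in(K/(K+1),1)$ with $kv_{\max}\le v_o$. Set $o_1(t)=kx(t-1)$, where $x(t)=s$ for $t\le0$. By causality, this defines $o_1$ and $x$ on successive unit intervals, and $o_1$ is $v_o$-Lipschitz. If a collision occurs, stop the obstacle there. Up to that time,
\[
r_1\le\norm{x(t)-kx(t-1)}\le(1-k)\norm{x(t-1)}+v_{\max}.
\]
Since $k/(1-k)>K$, a large enough radius $r_1$ gives both $\norm{o_1(t)}\ge K(r_1+r_a)$ and $\norm{x(t-1)}>d_T$. The obstacle initially misses $\So$ when $(1-k)\norm s>r_1+d_S$. So the environment is admissible, and the path either collides or never enters $\T$.
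\end{proof}

\begin{corollary}\label{cor}
Let $\lambda_c(K)$ be the infimum of the ratios $v_{\max}/v_o$ for which, from every $s$, some policy of finite range achieves FT-RAS in all finite or countable environments satisfying Assumptions~\ref{ass:obs} and~\ref{ass:clear}. Then
\[
\max\{\lambda_*,\,1+1/K\}\le\lambda_c(K)\le\min\{2,\,\lambda_*+8/K\}.
\]
In particular, $\lambda_c(1)=2$ and $\lim_{K\to\infty}\lambda_c(K)=\lambda_*$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:tube} in regime (A) and, when $\lambda_*+8/K\le2$, in regime (B) with $\varepsilon=8/K$.
\end{proof}

\section{Case Study}
We evaluate the guarantee analytically for a planar mass $4\ddot x=\tau+d$, with SI data from the mobile robot example of \cite{UDJ}: $\bar\tau_i=13$, disturbance components at most $0.1$, $r_a=0.5$, $d_S=d_T=0.8$, $\norm s\le4.46$, $p_i=0.05$, $q_i=0.005$ and $\mu_i=0.5$. Then $\underline m_i=0.25$ and $H_i=0.025$.

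Choose $r=0.4$, $\delta=0.005$, $v_c=0.72$, $\bar v=0.8$ and $v_{\max}=0.88$. Conditions \eqref{eq:geom} and \eqref{eq:feas} hold, the last inequality being $3.25>3.2475$. Under Assumptions~\ref{ass:obs} and~\ref{ass:clear} with $K=1$, FT-RAS is therefore certified for every $v_o<0.36$~m/s. For the value $v_o=0.025$~m/s used in \cite{UDJ} and $t_1=0$, the target is reached within $214$~s against every admissible obstacle motion.

\section{Comparison}
\subsection{Comparison with the existing STT framework}
Under Assumption~5 of \cite{UDJ}, the center constructed there comes to rest at the target point and the obstacles remain $r_a$ away from it. That assumption thus implies our Assumption~\ref{ass:clear} with $K=1$. It cannot simply be replaced by ours in the theorems of \cite{UDJ}: the gains allowed there include center speeds below $2v_o$, which Theorem~\ref{thm:lower}(i) defeats.

The stronger guarantee needs no larger velocity budget. The feasibility condition of \cite{UDJ} is $\bar v\ge\norm p+2\bar c+v_o$, where the bound $\bar c$ on the center speed exceeds $v_o$. Hence $v_c:=\bar v-\norm p>3v_o$ always lies in regime (A).

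For diagonal inertia, it needs no larger input either. The bound on $\norm{\dot v_r}$ printed in \cite{UDJ} omits the factor $\bar v$ that multiplies the transformation function. With this factor restored, the bound exceeds $2\bar v^2/r_{\min}$, where $r_{\min}$ is the minimum tube radius used there. Indeed, its constants $\alpha$ and $\theta$ are at least $1$, because $\Psi(0)=0$ and $\Psi(1)=1$. The torque condition of \cite{UDJ} then implies ours for every $r\ge r_{\min}$.

\subsection{Qualitative Comparison}
Table~\ref{tab} lists the hypotheses for freely moving balls. The method of \cite{MHS} also covers other convex shapes and gives monotone drift, neither of which is claimed here.

\begin{table}[ht]
\centering\small
\caption{Guarantees among unpredictably moving balls.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Plant & Gaps & Persistent obstruction & Objective\\
\midrule
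\cite{MHS} & planar, kinematic & proportional to radii & allowed & directional drift\\
\cite{UDJ} & unknown EL & $2r_a$ & excluded & FT-RAS\\
This paper & unknown EL & $2r_a$ & allowed & FT-RAS by time \eqref{eq:time}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
Among uniformly separated moving balls that eventually leave the target free, an unknown EL system with enough actuation achieves FT-RAS with any speed limit above twice the obstacle speed. The factor $2$ is optimal. For deterministic policies of finite range and countable environments, the optimal factor tends to $\lambda_*$ as the clearance grows.

The exact value of $\lambda_c(K)$ for $1<K<\infty$ remains open. So does the question whether $\lambda_*$ is necessary with unlimited sensing. We have not optimized the constant $32$ or the torque condition.

\appendix
\section{Proof of Theorem~\ref{thm:lower}(ii)}\label{app}
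Placing unseen obstacles directly ahead of a robot is a standard device in online navigation \cite{PY}. We use it on many scales to lengthen the path by a factor close to $\lambda_*$. A common translation of the obstacles then turns this extra length into lost progress.

In this proof we move the origin to $s$. The target center becomes $\eta=\norm\eta e$ for a unit vector $e$, and we call $e\cdot a$ the \emph{height} of a point $a$. Choose $\Lambda\in(1,\lambda_*)$ and $v'\in(0,v_o)$ with $v_{\max}\le\Lambda v'$. If a collision occurs, the construction stops and all obstacles freeze. All estimates refer to times up to that instant.

\medskip\noindent\textbf{Step 1: The translation.}
For $\norm u\le v_{\max}$, let $w(u)=(u-\sigma e)/\Lambda^2$, where $\sigma>0$ is the unique number for which $\norm{w(u)}=v'$. It exists and is continuous in $u$, because $\norm u/\Lambda^2<v'$. Since
\[
\sigma^2=\norm{u-\Lambda^2w}^2=\Lambda^2\norm{u-w}^2+(\Lambda^2-1)(\Lambda^2\norm w^2-\norm u^2),
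\]
we obtain
\[
\Lambda\norm{u-w}\le\sigma=\Lambda^2e\cdot(u-w)-(\Lambda^2-1)\,e\cdot u .
\]
Let $z=0$ on $[0,1]$ and $z(t+1)=\int_0^tw(\dot x)$. Put $\xi(t)=x(t)-z(t+1)$, and let $\ell(t)$ be the length of $\xi$ on $[0,t]$. Integration gives
\begin{equation}\label{eq:dual}
(\Lambda^2-1)\,e\cdot x(t)\le\Lambda^2e\cdot\xi(t)-\Lambda\ell(t).
\end{equation}

\medskip\noindent\textbf{Step 2: The obstacles.}
Choose positive integers $N$ and $J$, with $J$ divisible by $3$, such that
\[
(2/3)^{N-1}+20/J\le\lambda_*-\Lambda .
\]
Set $g=r_s+d_S+r_a+v_{\max}+4v_o$ and $R_k=2gJ^{N-k}$ for $1\le k\le N$. The \emph{slabs of level $k$} consist of the points with heights in $[3R_ki,\,3R_k(i+1)]$, for $i=0,1,\dots$.

Suppose $\xi$ first reaches the bottom of a level-$k$ slab at time $t_q$ and point $q$. Call the slab \emph{active} if $q$ is at distance at least $10R_k$ from the cores of all coarser slabs containing it, coarser slabs being processed first. An active slab receives the \emph{core} $\B(q+(R_k+g)e,R_k)$, and other slabs receive none. Every level-$1$ slab that is reached is active. Each core defines an obstacle for all $t\ge0$: enlarge its radius by $v_o$ and translate it by $z(t)$.

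A core lies at least $g$ inside its slab, and within $3R_k$ of $q$. So cores of non-nested slabs are at least $2g$ apart. Cores of nested slabs are at least $7R_k\ge2g$ apart, where $k$ is the finer level. Hence Assumption~\ref{ass:obs} holds and $\So\cap\U(0)=\emptyset$.

For $t\le t_q+1$, the height of $x(t)-z(t)$ is at most $e\cdot q+v_{\max}+2v_o$. The enlarged core has heights at least $e\cdot q+g-v_o$. Thus, \emph{by height alone, an obstacle is out of sensing range up to time $t_q+1$}.

This shows that the definition is not circular. If $x$ is known on $[0,l]$ for an integer $l$, then $z$ is known on $[0,l+1]$. Run the policy up to time $l+1$ among the obstacles created by time $l$. Obstacles created later are not sensed on $[0,l+1]$. By causality, the successive paths extend one another and agree with the path assigned to the final environment.

\medskip\noindent\textbf{Step 3: The length of the path.}
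Since $\norm{\xi(t)-(x(t)-z(t))}\le v_o$, the path $\xi$ avoids the interiors of all cores. Define
\[
\beta_N=1,\qquad \beta_k=\tfrac13\bigl(\lambda_*+2\beta_{k+1}-20/J\bigr).
\]
Then $\beta_k\le\lambda_*$ for all $k$, and $\lambda_*-\beta_1\le(2/3)^{N-1}+20/J$. So $\beta_1\ge\Lambda$.

We claim that $\xi$ travels at least $3R_k\beta_k$ between its first visits to the bottom and the top of an active level-$k$ slab. This is clear for $k=N$. Let $k<N$, assume the claim for $k+1$, and rescale so that $R_k=1$. Then $R_{k+1}=1/J$ and $g\le1/J$.

We may assume that the length in question is less than $6$. The path then stays at distance at least $4\ge10/J$ from the cores of the coarser slabs containing this one. For $0\le i\le J$, let $q_i$ be its first point at height $3i/J$ above the bottom. The subslab starting at $q_i$, $i<J$, is active unless $q_i$ is within $10/J$ of the present core.

Let $\theta_i$ be the angle between $q_0$ and $q_i$, seen from the center of this core. Radial projection onto the core is $1$-Lipschitz outside it. By \eqref{eq:lambda}, the length from $q_0$ to $q_i$ is therefore at least $\theta_i\ge\lambda_*(1-\cos\theta_i)$. The center lies at height $1+g$ directly above $q_0$. Hence
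\[
1-\cos\theta_i\ge\frac{3i-11}{J}\qquad\text{if $i=J/3$, or if $q_i$ is within $10/J$ of the core.}
\]
Take the least $i\in\{J/3,\dots,J\}$ such that the subslabs $i,\dots,J-1$ are all active, and put $a=3i/J\ge1$. Either $i=J/3$ or subslab $i-1$ is not active. In both cases the length up to $q_i$ is at least $\lambda_*(a-14/J)\ge\lambda_*a-20/J$. By induction, the remaining length is at least $\beta_{k+1}(3-a)$. The sum is at least $\lambda_*+2\beta_{k+1}-20/J=3\beta_k$, which proves the claim.

Let $Z(t)$ be the greatest height of $\xi$ on $[0,t]$. Summing over the level-$1$ slabs gives $\ell(t)\ge\Lambda(Z(t)-3R_1)$. Insert this into \eqref{eq:dual} and use $Z\ge e\cdot\xi$ to get
\[
e\cdot x+(Z-e\cdot\xi)\le C_1:=\frac{3R_1\Lambda^2}{\Lambda^2-1}.
\]
Consequently,
\begin{equation}\label{eq:block}
e\cdot x(t)\le C_1,\qquad Z(t)+e\cdot z(t)\le C_1+v_o .
\end{equation}

\medskip\noindent\textbf{Step 4: Keeping the target clear.}
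It remains to enforce Assumption~\ref{ass:clear}. We do so by altering only the unobserved past of each obstacle. Fix a unit vector $e'\perp e$ and set
\[
A=K(R_1+v_o+r_a),\qquad W=2AJ^N+1,\qquad v''=\sqrt{v_o^2-(v')^2}.
\]
Consider a level-$1$ slab first reached at time $t_q$, and the at most $J^N$ obstacles whose cores it contains. By \eqref{eq:block}, their centers have heights at most $C_1+v_o+3R_1$ for all $t\ge t_q$.

There is $b\in[0,W]$ such that their centers at time $t_q$, shifted by $be'$, are all at distance at least $A$ from the axis $\R e$. Indeed, each center rules out an interval of values of $b$ of length at most $2A$. For $t\le t_q$, keep the height of each center unchanged. Replace its component orthogonal to $e$ by the value of that component at $t_q$, plus $\min\{b,\,v''(t_q-t)\}e'$. Do this for every level-$1$ slab that is reached.

All speeds remain at most $v_o$. Each group still moves rigidly, and different groups are still separated by height, so Assumption~\ref{ass:obs} is preserved. So is $\So\cap\U(0)=\emptyset$. By Step 2, the altered parts of the trajectories are never sensed, and the path $x$ is unchanged.

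At every time, each center is now either at distance at least $A$ from the axis or at height at most
\[
C_2:=C_1+v_o+3R_1+v_oW/v'' .
\]
These constants do not depend on the policy or on $\eta$. If $\norm\eta\ge C_2+A+d_T$, then Assumption~\ref{ass:clear} holds with $t_1=0$. By \eqref{eq:block}, the path either collides before entering $\T$ or never enters it. Finally, only finitely many obstacles are created by a given time $T$, and deleting the others does not change $x$ on $[0,T]$. \qed

\end{document}
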